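\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,fullpage}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\C}{\mathcal C}
\newcommand{\cL}{\mathcal L}
\newcommand{\cA}{\mathcal A^*}
\newcommand{\cE}{\mathcal E}
\newcommand{\cS}{\mathcal S}
\newcommand{\one}{\mathbf 1}
\newcommand{\tM}{\widetilde M}
\newcommand{\Vtr}{V^{\rm tr}}

\title{\Large\textbf{Efficient Shape-constrained Estimation of Value Functions\\
for Diffusions in Dimension at Most Three}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We find the convergence rate and a limit law for a one-successor form of the convex fixed point projection method of Mousavi and Glynn. The data are the states and accrued rewards along one stationary path of a smooth, uniformly elliptic, mean-reverting diffusion in dimension $d\le3$, observed up to time $T$ with step $\Delta=T^{-\beta}$, $\beta>0$. The Hessian of the value function is assumed to be bounded below by an inverse polynomial. Convexity alone suffices if the shape constraint is relaxed by any fixed amount. Up to factors $T^{o(1)}$, the uniform error on a ball where the value function is not constant has exact order $\max\{T^{-1/2},(\Delta^2/T)^{2/(d+4)}\}$. For $\beta>d/8$ the estimator satisfies a functional central limit theorem at rate $\sqrt T$, and its variance attains the information bound for an unknown drift. With $N$ transitions and the best step, the error is $N^{-4/(d+8)+o(1)}$. Convex regression on Monte Carlo returns has error at least $N^{-2/(d+4)-o(1)}$ for every $\beta$.
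\end{abstract}

\section{Introduction}

This paper studies how accurately a convex value function can be estimated from one sample path, and how much of that accuracy is due to the Bellman equation. The usual estimators solve this equation in the span of chosen basis functions; see Bradtke and Barto (1996) and Tsitsiklis and Van Roy (1997). Their accuracy is limited by the choice of basis.

Mousavi and Glynn (2013) proposed to replace the basis by a shape constraint. Their \emph{truncated method} fits a convex function to the discounted returns observed along the path. Their \emph{fixed point projection} alternates a sampled Bellman update with a convex least squares fit. They gave consistency results for both methods, and found in experiments on a two-dimensional energy price model that the second has smaller variance. They gave no rate or limit law. It was therefore left open how large the advantage is, and whether any accuracy is lost by using only shape information.

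We answer both questions when the chain is a nondegenerate diffusion in dimension $d\le 3$, sampled with a small step. The advantage appears in the exponent of the rate. Once the step is below an explicit threshold, no accuracy is lost to first order: the fixed point projection does as well as any estimator that knows the reward and the volatility, sees the continuous path, and has only the drift to learn.

For convex regression with independent data, consistency is due to Seijo and Sen (2011) and Lim and Glynn (2012). The minimax $L^2$ rate for Lipschitz convex functions is $N^{-2/(d+4)}$; see Han and Wellner (2016) and Kur et al.\ (2020) for risk bounds. At a point of positive curvature in dimension one, the least squares estimator has rate $N^{-2/5}$ and a non-Gaussian limit (Groeneboom et al., 2001). The limit found here is Gaussian, and the rate is the canonical Monte Carlo rate.

The work closest to ours is the following.
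\begin{enumerate}[i.)]
\item Mou (2025), building on Mou and Zhu (2024), analyzes least squares temporal difference learning from one diffusion path, and shows that ellipticity reduces the statistical error. His bound is in a Sobolev norm, concerns a chosen basis, and contains an approximation error. Mou (2026) gives Sobolev norm bounds for control problems and more general function classes. We obtain uniform errors, a limit law and efficiency, with no basis.
\item Cheikhi and Russo (2023) compare temporal difference and Monte Carlo estimates for finite chains. There the rates agree and the variances differ. Here the rates differ.
\item Nickl and Ray (2020) prove efficient central limit theorems for the drift and the invariant measure, in weak norms and for $d\le3$. They use a penalized likelihood, a continuous record and a tuned resolution level. Faster nonparametric rates for diffusions also appear in Dalalyan and Rei\ss\ (2007). The estimator studied here fits no model of the dynamics.
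\end{enumerate}

Our contributions are listed below. They hold under Assumptions \ref{as:diff} and \ref{as:convex}, for a path of length $T$ sampled at step $\Delta=T^{-\beta}$, so that there are $N=T/\Delta$ transitions. Errors are uniform over a ball on which the value function is not constant.
\begin{enumerate}[i.)]
\item For $d\le 3$, the fixed point projection has error $T^{o(1)}\max\{T^{-1/2},(\Delta^2/T)^{2/(d+4)}\}$, with matching upper and lower bounds (Theorems \ref{th:main} and \ref{th:lower}).
\item For $d\le3$ and $\beta>d/8$, the error multiplied by $\sqrt T$ converges to an explicit continuous Gaussian field (Theorem \ref{th:main}). By i.), the threshold $d/8$ cannot be lowered.
\item This limit attains the local asymptotic minimax bound for an unknown drift. For $d\ge4$ the bound is infinite wherever the gradient of the value function is nonzero, so three is the last dimension in which such a result is possible (Theorem \ref{th:eff}).
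\item For $d\le3$ and $\beta=d/8$, the error is $N^{-4/(d+8)+o(1)}$. This is the convex regression rate with the dimension halved. The truncated method has error at least $N^{-2/(d+4)-o(1)}$ for every $\beta$ (Theorem \ref{th:lower}).
\end{enumerate}

The main difficulty is that the estimator solves only a variational inequality. Since the true function has positive curvature, we can perturb it in smooth directions and so linearize smooth averages of the error. Nickl (2007) used an interior point argument of this kind for maximum likelihood. To pass from averages to point values, we localize the inequality and show that the error nearly has the mean value property of a harmonic function. We then adapt the Caccioppoli and Campanato arguments of elliptic regularity theory (Giaquinta, 1983).

Section 2 gives the model and Section 3 the estimators. Section 4 develops tools for the empirical projection. Section 5 proves the rate and the limit law, and Section 6 proves the lower bounds. Section 7 treats a dual-fuel power plant. The more standard proofs are in the Appendix.

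\section{Formulation}

Let $X$ solve $dX(t)=b(X(t))\,dt+\sigma(X(t))\,dW(t)$ on $\R^d$, with generator $\cL$ and semigroup $P_t$. For a discount rate $\alpha>0$ and a reward rate $r$, the value function is
\[
V^*=Ur,\qquad\text{where}\quad Uf=\int_0^\infty e^{-\alpha t}P_tf\,dt .
\]
The letters $c$ and $C$ denote positive constants that do not depend on $T$.

\begin{assumption}\label{as:diff}
\begin{enumerate}[i.)]
\item The coefficients $b$ and $\sigma$ are smooth, with bounded derivatives of every positive order. The $d\times d$ matrix $\sigma$ is bounded, and $\sigma\sigma^\top\succeq cI$.
\item $\langle b(x),x\rangle\le C-c|x|^2$, and $X(0)$ has the stationary distribution $\pi$.
\item The function $r$ is locally Lipschitz, and $r$ and $\nabla r$ grow at most polynomially.
\end{enumerate}
\end{assumption}

The shape information is expressed through a fixed number $\kappa\ge0$.

\begin{assumption}\label{as:convex}
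$\nabla^2V^*(x)+\kappa I\succeq c(1+|x|)^{-C}I$ for all $x$.
\end{assumption}

The choice $\kappa=0$ gives the convexity constraint itself; Section 7 has an example. With any $\kappa>0$, the assumption holds for every convex $V^*$.

Fix $\beta>0$. Let $\Delta=T^{-\beta}$, let $N=T/\Delta$ be an integer, and put $\gamma=e^{-\alpha\Delta}$. We observe the states and accrued rewards
\[
X_k=X(k\Delta),\qquad R_k=\int_0^\Delta e^{-\alpha s}r(X(k\Delta+s))\,ds .
\]
Then $V^*$ is exactly the value function of the sampled chain. By It\^o's formula, the Bellman noise is the martingale difference
\begin{equation}\label{eq:xi}
\xi_k=R_k+\gamma V^*(X_{k+1})-V^*(X_k)=\int_{k\Delta}^{(k+1)\Delta}e^{-\alpha(t-k\Delta)}(\sigma^\top\nabla V^*)(X(t))\cdot dW(t).
\end{equation}
We write $v=|\sigma^\top\nabla V^*|^2$, and $\Delta v_k$ for the quadratic variation of this integral. The adjoints of $P_t,\cL,U$ in $L^2(\pi)$ are $P_t^*,\cL^*,U^*$. We put $\pi_N(g)=N^{-1}\sum_{k<N}g(X_k)$, $\|g\|_N^2=\pi_N(g^2)$ and $\|g\|_B=\sup_B|g|$.

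A quantity is \emph{negligible} if it is $O(T^{-n})$ for every $n$. An event has \emph{high probability} if its complement has negligible probability. Following Erd\H{o}s et al.\ (2013), we write $Y\prec Z$ if, for every $\epsilon>0$, $Y\le T^\epsilon Z$ with high probability, uniformly in any parameters. We write $Y=O_\prec(Z)$ for $|Y|\prec Z$. Such bounds hold simultaneously for polynomially many parameter values.

\begin{lemma}\label{lem:facts}
Under Assumption \ref{as:diff} the following hold.
\begin{enumerate}[(a)]
\item The law $\pi$ has a smooth positive density, also written $\pi$, and $X$ is exponentially absolutely regular. With high probability, $|X(t)|<\log T$ for all $t\le2T$. For $\ell\le1$ and a starting point in a fixed ball, the probability of moving a distance $c\ell$ within time $\ell^2/\log^4T$ is negligible.
\item For $t\le3$ the transition density satisfies $p_t(y,z)+\sqrt t\,|\nabla_yp_t(y,z)|\le Ct^{-d/2}$. If also $y$ is in a fixed ball and $|y-z|^2\le t$, then $p_t(y,z)\ge ct^{-d/2}$.
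\item For $j=1,2$ and $t>0$, $|\nabla^jP_tf(y)|+|\nabla^jP_t^*f(y)|\le C(t^{-1/2}+1+|y|)^j\|f\|_\infty$.
\item The function $V^*$ is $C^2$, and it grows at most polynomially together with its first two derivatives. The variables $|X_{k+1}-X_k|/\sqrt\Delta$, $\xi_k/\sqrt\Delta$ and $v_k$ have bounded moments of every order.
\item If $d\le3$, then $Uf(x)=\int\Gamma(x,z)f(z)\,\pi(dz)$, where $x\mapsto\Gamma(x,\cdot)$ is locally $1/4$-H\"older with values in $L^{7/3}(\pi)$.
\end{enumerate}
\end{lemma}

The proof is in the Appendix.

\section{Convex Value Estimators}

Let $D$ be the open ball of radius $2\log T$ about the origin, let $K=\exp\sqrt{\log T}$, and define
\[
\C=\{\phi:D\to[-K,K]\ :\ \phi+\kappa|\cdot|^2/2\text{ is convex}\}.
\]
Of $K$ we use only that $K=T^{o(1)}$ and that $\|V^*\|_D\le K-1$ for large $T$. If a sample point falls outside $D$, both estimators are set to zero. Otherwise the vectors $(\phi(X_k))_{k<N}$, $\phi\in\C$, form a compact convex subset of $\R^N$. The Euclidean projection $\Pi$ onto this set is a finite-dimensional convex program. We identify a vector in the set with the largest member of $\C$ that interpolates it.

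\subsection{Truncated Method}

From a path with $2N$ transitions, form the returns $Y_k=\sum_{j=k}^{2N-1}\gamma^{j-k}R_j$ for $k<N$. The truncated estimator is $\Vtr=\Pi Y$.

\subsection{Fixed Point Projection}

Consider the iteration
\begin{equation}\label{eq:iter}
(p_k)_{k<N}\longmapsto\Pi\,(R_k+\gamma p_{k+1})_{k<N},\qquad\text{with }p_N=0 .
\end{equation}
The shift and the projection are nonexpansive, so this map is a $\gamma$-contraction. Its unique fixed point $p$ defines the estimator $\hat V$.

There are two differences from the algorithm of Mousavi and Glynn (2013). Their known gradient bound is replaced by the growing bound $K$. They also draw two successors of each state, whereas \eqref{eq:iter} uses only the successor on the path. The convention $p_N=0$ and the contraction along a path are taken from Lazaric et al.\ (2010).

As in Bertsekas (2011), the fixed point solves a variational inequality. With $\rho(g)=T^{-1}\sum_{k<N}g(X_k)(R_k+\gamma p_{k+1}-p_k)$, it reads
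\begin{equation}\label{eq:vi}
\rho(\phi-\hat V)\le0\qquad\text{for all }\phi\in\C .
\end{equation}
Let $w=\hat V-V^*$. By \eqref{eq:xi},
\begin{equation}\label{eq:rho}
\rho(g)=M(g)-A(w,g)+O_\prec(\|g\|_D/T),
\end{equation}
where
\[
M(g)=\frac1T\sum_{k<N}g(X_k)\xi_k,\qquad A(u,g)=\frac1T\sum_{k<N}g(X_k)\big(u(X_k)-\gamma u(X_{k+1})\big).
\]
Put $\cA=(I-\gamma P^*_\Delta)/\Delta$. Summation by parts gives, for bounded $u$ and $\psi$,
\begin{align}
A(u,\psi)&=\pi_N(u\,\cA\psi)-\gamma\tM(u,\psi)+O(\|u\|_\infty\|\psi\|_\infty/T),\label{eq:parts}\\
\tM(u,\psi)&=\frac1T\sum_{k<N}u(X_{k+1})\big(\psi(X_k)-P_\Delta^*\psi(X_{k+1})\big).\nonumber
\end{align}
For deterministic $u$ and $\psi$, the terms of $\tM$ are martingale differences in reversed time. We extend $w$ by zero outside $D$.

\section{Empirical Projection Estimates}

In this section and the next, $d\le3$ and both assumptions are in force. The point $x$ ranges over a fixed ball, and $B_\ell$ is the ball of radius $\ell$ about $x$. Fix a smooth radial function $\zeta$ with values in $[0,1]$, supported in $\{|y|<1\}$ and equal to one on $\{|y|\le1/2\}$. Let $\zeta_\ell(y)=\zeta((y-x)/\ell)$, and let $\omega_h$ be the probability density proportional to $\zeta(\cdot/h)$.

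On any fixed ball, $\nabla^2w\succeq-CI$ in the sense of distributions. The subgradient inequality gives the following fact, which we use repeatedly:
\begin{equation}\label{eq:lip}
|g|\le\delta\ \text{ and }\ \nabla^2g\succeq-(\delta/\lambda^2)I\ \text{ on }B(y,\lambda)\quad\Longrightarrow\quad|\nabla g(y)|\le3\delta/\lambda .
\end{equation}

For a ball $B$ of radius $\ell$, let $\cS(B)$ be the set of functions with $|g|\le\ell^2$ and $\nabla^2g\succeq-I$ on the concentric ball of radius $2\ell$.

\begin{lemma}\label{lem:chain}
Let $g$ range over a subset of $\cS(B)$ and $i$ over a finite set $I$. Let $m_k(g,i)$ be martingale differences for a common filtration $(\mathcal F_k)$, with $|m_k(g,i)-m_k(g',i)|\le L_k\|g-g'\|_B$. For deterministic $\Sigma$ and $\delta\le\ell^2$, on the event $\sum_k(L_k^2+\E[L_k^2|\mathcal F_{k-1}])\le\Sigma^2$,
\[
\max_{i}\sup_{\|g-g'\|_B\le\delta}\Big|\sum_k\big(m_k(g,i)-m_k(g',i)\big)\Big|\prec\Sigma\big(\ell^{d/2}\delta^{1-d/4}+\delta\sqrt{\log|I|}\big).
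\]
\end{lemma}

\begin{lemma}\label{lem:compare}
Let $T^{-0.27}\le\ell\le C$. Simultaneously for all $g$ on $B_\ell$ with $|g|\le1$ and Lipschitz constant at most $T^{0.27}$,
\[
|(\pi_N-\pi)(g\one_{B_\ell})|\prec\ell^dT^{-0.03}.
\]
In particular, $\pi_N(\one_{B_\ell})\prec\ell^d$.
\end{lemma}

Both proofs are in the Appendix. We apply these lemmas to functions that meet the hypotheses after division by $T^\epsilon$, for every $\epsilon>0$. This does not affect a bound written with $\prec$.

The next lemma localizes the variational inequality. It is deterministic, and holds for any $\hat V\in\C$ and any linear functional $\rho$ satisfying \eqref{eq:vi}. Put
\[
n=\lceil\log^2T\rceil,\qquad\tau=2^{-n},\qquad\chi=(\zeta_{2\ell})^n .
\]
Then $\chi=1$ on $B_\ell$, $\chi=0$ outside $B_{2\ell}$, and $\tau$ is negligible.

\begin{lemma}\label{lem:local}
Let $\ell\le1$ and $a\in\R$, and suppose that $|a|$ and $\|w\|_{B_{4\ell}}$ are at most $\ell^2/\log^6T$. For large $T$, every $C^2$ function $\psi$ supported in $B_\ell$ with $|\nabla^2\psi|\le1$ satisfies
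\[
c\,|\rho(\psi)|\le\rho\big(\chi(w-a)\big)+\tau\rho(w).
\]
\end{lemma}

\begin{proof}
Let $\bar\chi=(\chi+\tau)/2$. By treating the cases $\zeta_{2\ell}\ge1/2$ and $\zeta_{2\ell}<1/2$ separately, we get $|\nabla^j\chi|\le C(n/\ell)^j\bar\chi$ for $j=1,2$. For a small constant $c'$, set
\[
\phi_\pm=\hat V-\tfrac12\chi(w-a)-\tfrac12\tau w\pm c'\psi=(1-\bar\chi)\hat V+\bar\chi V^*+\tfrac12a\chi\pm c'\psi .
\]
In the sense of distributions,
\begin{align*}
\nabla^2\phi_\pm+\kappa I={}&(1-\bar\chi)(\nabla^2\hat V+\kappa I)+\bar\chi(\nabla^2V^*+\kappa I)\pm c'\nabla^2\psi\\
&-\tfrac12\big(\nabla\chi\nabla w^\top+\nabla w\nabla\chi^\top+(w-a)\nabla^2\chi\big).
\end{align*}
The first two terms are positive semidefinite, and the second is at least $c\bar\chi I$ on $B_{2\ell}$. By \eqref{eq:lip}, $|\nabla w|\le C\ell/\log^3T$ on $B_{2\ell}$. The second line is thus $O(\bar\chi/\log T)$ there, and it vanishes elsewhere. Since $\bar\chi\ge1/2$ on the support of $\psi$, the whole expression is positive semidefinite. Also $|\phi_\pm|\le K-\bar\chi+|a|\chi/2+c'|\psi|\le K$. Hence $\phi_\pm\in\C$, and \eqref{eq:vi} gives the claim.
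\end{proof}

In our applications $\rho(w)$ is bounded by a power of $T$ with high probability, so $\tau\rho(w)$ is negligible.

\section{Rate and Limit Law of the Value Function Estimator}

Define
\[
\delta_T=\max\big\{T^{-1/2},\,(\Delta^2/T)^{2/(d+4)}\big\}.
\]

\begin{theorem}\label{th:main}
Let $d\le3$ and $\beta>0$, let Assumptions \ref{as:diff} and \ref{as:convex} hold, and let $B$ be a closed ball.
\begin{enumerate}[(a)]
\item $\|\hat V-V^*\|_B\prec\delta_T$.
\item If $\beta>d/8$, then $\sqrt T(\hat V-V^*)\Rightarrow G$ in $C(B)$, where $G$ is the centered Gaussian field with
\[
\E\,G(x)G(y)=\int\Gamma(x,z)\Gamma(y,z)\,|\sigma^\top\nabla V^*|^2(z)\,\pi(dz).
\]
\end{enumerate}
\end{theorem}

We first prove a crude global bound. We then show that any bound on $w$ that is weaker than $\delta_T$ improves itself.

\begin{lemma}\label{lem:global}
We have $\|w\|_N\prec T^{-1/4}$ and $0\le\rho(w)\prec T^{-9/16}$. On every fixed ball, $\|w\|_B\prec T^{-0.006}$.
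\end{lemma}

\begin{proof}
Taking $\phi=V^*$ in \eqref{eq:vi} gives $\rho(w)\ge0$. The inequality $2yz\le y^2+z^2$ gives
\[
A(w,w)\ge\frac{1-\gamma}\Delta\|w\|_N^2-\frac{w(X_N)^2}{2T}.
\]
Hence $\rho(w)+c\|w\|_N^2\le M(w)+O_\prec(1/T)$. Apply Lemma \ref{lem:chain} on the ball of radius $\log T$, with $L_k=|\xi_k|/T$ and $\Sigma\prec T^{-1/2}$. It gives $|M(w)|\prec T^{-1/2}$, so $\|w\|_N\prec T^{-1/4}$.

Now take a $T^{-1/4}$-net of $\C-V^*$ in the uniform norm on that ball. By \eqref{eq:entropy} its log-cardinality is $O_\prec(T^{d/8})$. The net point $g$ nearest to $w$ has $\|g\|_N\prec T^{-1/4}$. The martingale inequality \eqref{eq:bt} and a union bound over the net give $|M(g)|\prec T^{-3/4+d/16}$. Lemma \ref{lem:chain} gives the same bound for $|M(w-g)|$. Thus $\rho(w)\prec T^{-9/16}$.

Finally, $w$ has Lipschitz constant $O_\prec(1)$ on $B$. Lemma \ref{lem:compare} then gives $\|w\|_B^{d+2}\prec\int_Bw^2\prec T^{-0.03}$.
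\end{proof}

Until the proof of the theorem, we work under the following hypothesis on $\delta=T^{-q}$:
\begin{equation}\tag{H}
0<q\le\frac12,\qquad q<\frac{2(1+2\beta)}{d+4},\qquad\|w\|_B\prec\delta\ \text{ for every fixed ball }B.
\end{equation}
The middle condition says that $\delta$ exceeds $(\Delta^2/T)^{2/(d+4)}$ by a power of $T$. By \eqref{eq:lip}, $|\nabla w|\prec\sqrt\delta$ on fixed balls. Put
\[
\lambda=\max(\delta,\Delta)^{1/2},\qquad\nu=T^{-1/2}\delta^{1-d/4}.
\]
For $\sqrt\delta\le\ell\le1$ and $|a|\prec\delta$, Lemmas \ref{lem:chain} and \ref{lem:compare}, with $L_k=|\xi_k|\one_{B_{2\ell}}(X_k)/T$ and $\Sigma\prec(\ell^d/T)^{1/2}$, give
\begin{equation}\label{eq:noise}
\big|M\big(\chi(w-a)\big)\big|+\delta/T\prec\ell^d\nu .
\end{equation}

\subsection{Smooth Averages}

For $\varrho\in[T^{-1/4},1]$, let
\[
f_x=\omega_\varrho(x-\cdot)/\pi,\qquad\psi_x=\Delta\sum_{j\ge0}\gamma^jP^*_{j\Delta}f_x,
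\]
so that $\cA\psi_x=f_x$.

\begin{lemma}\label{lem:average}
Under (H), $|\omega_\varrho*w(x)-M(\psi_x)|\prec\varrho^{-5}T^{-9/16}+\delta T^{-0.03}$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:facts}(c), $\psi_x$ and its first two derivatives at $y$ are at most $C\varrho^{-5}(1+|y|)^2\log T$. By Assumption \ref{as:convex}, $V^*\pm T^{-\epsilon}\varrho^5\psi_x\in\C$ for every $\epsilon>0$ and large $T$. So \eqref{eq:vi} gives $|\rho(\psi_x)|\prec\varrho^{-5}\rho(w)\prec\varrho^{-5}T^{-9/16}$.

The variable $\psi_x(X_k)-P_\Delta^*\psi_x(X_{k+1})$ is the increment $\psi_x(X_k)-\psi_x(X_{k+1})$ minus its conditional mean given $X_{k+1}$. Each of its $L^p$ norms is therefore $O(\varrho^{-5}\sqrt\Delta\log T)$. The argument used for $M(w)$ in Lemma \ref{lem:global}, run in reversed time, gives $|\tM(w,\psi_x)|\prec\varrho^{-5}T^{-9/16}$.

By \eqref{eq:rho} and \eqref{eq:parts}, $\pi_N(wf_x)=M(\psi_x)+O_\prec(\varrho^{-5}T^{-9/16})$. Lemma \ref{lem:compare} replaces $\pi_N(wf_x)$ by $\pi(wf_x)=\omega_\varrho*w(x)$ with error $O_\prec(\delta T^{-0.03})$.
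\end{proof}

\begin{lemma}\label{lem:clt}
If $\varrho=T^{-\epsilon}$ with $\epsilon>0$ small enough, then $(\sqrt T M(\psi_x))_{x\in B}\Rightarrow G$ in $C(B)$, and $\sup_{x\in B}|M(\psi_x)|\prec T^{-1/2}$.
\end{lemma}

This is a martingale central limit theorem, proved in the Appendix. It remains to compare $w(x)$ with $\omega_\varrho*w(x)$.

\subsection{Scales Below One Step}

\begin{lemma}\label{lem:micro}
Under (H) there is $c_0>0$, depending only on $q,\beta,d$, such that on every fixed ball some function $\bar w$ satisfies
\[
|w-\bar w|\prec\delta T^{-c_0},\qquad|\bar w|\prec\delta,\qquad|\nabla\bar w|\prec\delta/\lambda,\qquad\nabla^2\bar w\succeq-O_\prec(\delta/\lambda^2)I .
\]
\end{lemma}

\begin{proof}
If $q\le\beta$, take $\bar w=w$. Suppose $q>\beta$, so that $\lambda=\sqrt\Delta$. Take $\bar w=\gamma P_\Delta(w\one_{B'})$ for a larger fixed ball $B'$. The last three bounds follow from Lemma \ref{lem:facts}(c). It suffices to prove the first at each $x$, since we can then pass to a fine grid.

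Let $0<\epsilon<(q-\beta)/4$, and put $\ell=\sqrt\delta\,T^\epsilon$, $L=\sqrt\Delta\log^2T$ and $u=(w-\bar w(x))\one_{B_L}$. Lemma \ref{lem:local} with $\psi=0$, together with \eqref{eq:rho} and \eqref{eq:noise}, gives $A(w,\chi u)\prec\ell^d\nu$. A step from $B_{2\ell}$ leaves $B_L$ with negligible probability. So, up to a negligible error,
\[
\Delta A(w,\chi u)=\pi_N\big(\chi u(w-\bar w)\big)-\frac\gamma N\sum_{k<N}(\chi u)(X_k)\big(u(X_{k+1})-P_\Delta u(X_k)\big).
\]
On $B_{2\ell}$ we have $w-\bar w=u+O_\prec(\delta\ell/\sqrt\Delta)$. To the last term apply Lemma \ref{lem:chain} on $B_L$, with $L_k\prec\delta\one_{B_{2\ell}}(X_k)/N$. That term is $O_\prec(\delta(\ell^d/N)^{1/2}\Delta^{d/4}\delta^{1-d/4})$. Using $\ell^2\ge\delta$, we obtain
\[
\frac{\pi_N(\chi u^2)}{\ell^d\delta^2}\prec\frac\ell{\sqrt\Delta}+\Big(\frac{\Delta^{1+d/2}}{T\delta^d}\Big)^{1/2}+\frac{\Delta}{\sqrt T\,\delta^{1+d/4}} .
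\]
The first term is at most $T^{-(q-\beta)/4}$. The third is a negative power of $T$ by (H). The second is at most $T^{-1/14}$, because $\delta\ge(\Delta^2/T)^{2/(d+4)}$, $1+d/2\ge4d/(d+4)$ and $2d/(d+4)\le6/7$.

By Lemma \ref{lem:compare}, $\int_{B_\ell}u^2\prec\ell^d\delta^2T^{-c_1}$ with $c_1>0$ independent of $\epsilon$. Average $u$ over the ball of radius $\sqrt\delta\,T^{-\epsilon}$ and use $|\nabla w|\prec\sqrt\delta$. This gives $|u(x)|\prec\delta(T^{-\epsilon}+T^{d\epsilon-c_1/2})$. Take $\epsilon$ small.
\end{proof}

\subsection{A Mean Value Property}

Let $a_\ell$ be the Lebesgue average of $w$ over $B_\ell$, and define the mean oscillation
\[
\cE(\ell)=\ell^{-d}\int_{B_\ell}|w-a_\ell|\,dy .
\]

\begin{lemma}\label{lem:mean}
Assume (H) and fix $\eta>0$. Let $\lambda T^\eta\le\ell\le1$ and $T^{-0.26}\le h\le\lambda$. Put $u=(w-a_{3\ell})\one_{B_{3\ell}}$, $J=\lfloor\ell^2/(\Delta\log^4T)\rfloor$ and $t=J\Delta$. Then
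\[
\ell^{-d}\int_{B_{\ell/5}}\big|\omega_h*(u-\gamma^JP_tu)\big|\prec\frac{\lambda^2}{h^2}\,\Xi,\qquad\text{where}\quad\Xi=\frac{\lambda^2}{\ell^2}\cE(3\ell)+\delta\big(\ell^{1/2}+T^{-0.03}\big).
\]
\end{lemma}

\begin{proof}
Write $a=a_{3\ell}$ and $\Lambda=\lambda^2/h^2$. Note that $\nu\le\delta^{5/4}\le\Xi$. With high probability all steps are shorter than $\ell$. Then, for $g$ supported in $B_{2\ell}$,
\begin{equation}\label{eq:const}
A(w,g)=A(u,g)+a\,\frac{1-\gamma}{\Delta}\,\pi_N(g).
\end{equation}

\emph{Step 1: the local residual.} Since $y(y-\gamma z)\ge(y^2-\gamma z^2)/2$, we have $A(u,\chi u)\ge A(u^2,\chi)/2$. We bound the right side by \eqref{eq:parts}. From $\Delta\cA\chi=\int_0^\Delta e^{-\alpha s}P_s^*(\alpha-\cL^*)\chi\,ds$ we get $\|\cA\chi\|_\infty\prec\ell^{-2}$. Lemma \ref{lem:chain}, with $L_k\prec\delta\sqrt\Delta\,\one_{B_{3\ell}}(X_{k+1})/(\ell T)$, gives $|\tM(u^2,\chi)|\prec(\delta/\ell)\ell^d\nu$. Lemma \ref{lem:compare} gives $\pi_N(|u|)\prec\ell^d(\cE(3\ell)+\delta T^{-0.03})$. Combining these with \eqref{eq:rho}, \eqref{eq:noise} and \eqref{eq:const},
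\begin{equation}\label{eq:cacc}
\rho(\chi u)\prec\ell^d\nu+\delta\ell^{-2}\pi_N(|u|)\prec\ell^d\,\Xi .
\end{equation}

\emph{Step 2: test functions.} Divide space into cubes of side $s=T^{-0.3}$. Let $I$ be the set of functions $g$ that equal $1$ or $-1$ on each cube contained in $B_{\ell/4}$ and vanish elsewhere. Then $\log|I|\le C(\ell/s)^d$. For $g\in I$ put
\[
f=(\omega_h*g)/\pi,\qquad\psi^0=\Delta\sum_{j=0}^{J-1}\gamma^jP^*_{j\Delta}f,\qquad\psi=\zeta_\ell\psi^0 .
\]
The function $f$ is supported in $B_{\ell/3}$, and $\cA\psi^0=f-\gamma^JP_t^*f$. For every $g$,
\[
|\psi^0-\psi|\le C(1-\zeta_\ell)\Delta\sum_{j<J}P^*_{j\Delta}\one_{B_{\ell/3}}.
\]
The right side is negligible in $L^1(\pi)$, by duality and Lemma \ref{lem:facts}(a). So, with high probability, $\cA(\psi^0-\psi)$ is negligible at every sample point and for every $g$.

By Lemma \ref{lem:facts}(c), $|\nabla^j(\psi-\Delta f)|\prec\ell^{2-j}$ for $j=0,1,2$. Also $|\nabla^jf|\le Ch^{-j}$. Hence
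\[
|\psi|\prec\ell^2,\qquad|\nabla^2\psi|\prec\Lambda,\qquad|\psi(y)-\psi(z)|\prec\Delta+\ell|y-z| .
\]

\emph{Step 3: testing.} The following bounds hold simultaneously for all $g\in I$. Lemma \ref{lem:local} and \eqref{eq:cacc} give $|\rho(\psi)|\prec\Lambda\ell^d\Xi$. Lemma \ref{lem:chain}, applied to the functions $\psi/\Lambda$, gives
\[
|M(\psi)|+\ell^2/T\prec\Lambda(\ell^d/T)^{1/2}\ell^2\le\Lambda\ell^d\delta\ell^{1/2}.
\]
The same lemma, with index set $I$ and $L_k\prec\ell\sqrt\Delta\,\one_{B_{3\ell}}(X_{k+1})/T$, gives
\[
|\tM(u,\psi)|\prec\ell\Big(\frac{\ell^d}T\Big)^{1/2}\Big(\ell^{d/2}\delta^{1-d/4}+\delta\Big(\frac\ell s\Big)^{d/2}\Big)\le\ell^d\big(\nu+\delta T^{-0.05}\big).
\]
Finally, $|a\,\pi_N(\psi)|\prec\delta\ell^{d+2}$. By \eqref{eq:rho}, \eqref{eq:const} and \eqref{eq:parts}, we conclude that $|\pi_N(u\,\cA\psi^0)|\prec\Lambda\ell^d\Xi$. Lemma \ref{lem:compare} lets us replace $\pi_N$ by $\pi$, and
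\[
\pi(u\,\cA\psi^0)=\int gF\,dy,\qquad\text{where}\quad F=\omega_h*(u-\gamma^JP_tu).
\]
Choose $g$ to have the sign of the integral of $F$ on each cube. The oscillation of $F$ on a cube is $O_\prec(\delta s/h)=O_\prec(\delta T^{-0.04})$, and the claim follows.
\end{proof}

\subsection{From Averages to Point Values}

\begin{proposition}\label{prop:expand}
Assume (H). For all sufficiently small $\eta>0$, with $\varrho=T^{-107\eta}$, every fixed ball $B$ satisfies
\[
\sup_{x\in B}|w(x)-M(\psi_x)|\prec\delta T^{-\eta}.
\]
\end{proposition}

\begin{proof}
Write $\Theta=T^\eta$. Each of $\lambda$, $T^{-c_0}$ and $T^{-0.01}$ is a fixed negative power of $T$. We take $\eta$ so small that all three are below $\Theta^{-200}$.

With the notation of Lemma \ref{lem:mean}, Lemma \ref{lem:facts}(b) gives
\begin{equation}\label{eq:smooth}
\|P_tu\|_\infty+\ell\|\nabla P_tu\|_\infty\prec\cE(3\ell).
\end{equation}
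We also have
\begin{equation}\label{eq:moll}
\ell^{-d}\int_{B_{\ell/5}}|u-\omega_h*u|\prec\delta\big(h^2/\lambda^2+T^{-c_0}\big).
\end{equation}
To see this, use Lemma \ref{lem:micro} to replace $w$ by $\bar w$. Jensen's inequality bounds the negative part of $\omega_h*\bar w-\bar w$ by $O_\prec(\delta h^2/\lambda^2)$. The positive part is then controlled by
\[
\int\zeta_\ell(\omega_h*\bar w-\bar w)=\int\bar w(\omega_h*\zeta_\ell-\zeta_\ell)=O_\prec(\delta h^2\ell^{d-2}).
\]

\emph{Step 1: decay of the oscillation.} Let $\lambda\Theta^{13}\le\ell\le\Theta^{-88}$ and $h=\lambda\Theta^{-11}$. On $B_{3\ell/\Theta}$, compare $u$ with the constant $\gamma^J\omega_h*P_tu(x)$. Lemma \ref{lem:mean}, \eqref{eq:smooth} and \eqref{eq:moll} give
\begin{align*}
\cE(3\ell/\Theta)&\prec\Theta^{-1}\cE(3\ell)+\Theta^3\Big[\Theta^{-4}\cE(3\ell)+\delta\Theta^{22}\big(\ell^{1/2}+T^{-0.03}\big)+\delta\big(\Theta^{-22}+T^{-c_0}\big)\Big]\\
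&\prec\Theta^{-1}\cE(3\ell)+\delta\Theta^{-19}.
\end{align*}
Start from $\cE\prec\delta$ and apply this $19$ times. We get
\begin{equation}\label{eq:excess}
\cE(3\ell)\prec\delta\Theta^{-19}\qquad\text{for }\lambda\Theta^{13}\le\ell\le\varrho .
\end{equation}

\emph{Step 2: the smallest scale.} Take $\ell=\ell_0=\lambda\Theta^{13}$ and $h=\lambda/\Theta$. By Lemma \ref{lem:micro}, $\omega_h*u=u(x)+O_\prec(\delta/\Theta)$ on $B_h$. Average over $B_h$, noting that $(\ell_0/h)^d\le\Theta^{42}$. Lemma \ref{lem:mean}, \eqref{eq:smooth} and \eqref{eq:excess} give
\[
|w(x)-a_{3\ell_0}|\prec\frac\delta\Theta+\cE(3\ell_0)+\Theta^{44}\Big[\Theta^{-26}\cE(3\ell_0)+\delta\big(\ell_0^{1/2}+T^{-0.03}\big)\Big]\prec\frac\delta\Theta .
\]

\emph{Step 3: summing over scales.} We have $|a_{\ell'}-a_\ell|\le C\cE(\ell)$ for $\ell/2\le\ell'\le\ell$, and $|\omega_\varrho*w(x)-a_{3\varrho}|\le C\cE(3\varrho)$. Summing \eqref{eq:excess} over $O(\log T)$ scales gives $|w(x)-\omega_\varrho*w(x)|\prec\delta/\Theta$. Since $\Theta^{535}T^{-1/16}\le\Theta^{-1}$, Lemma \ref{lem:average} proves the claim at each $x$. Both $w(x)$ and $M(\psi_x)$ have polynomially bounded Lipschitz constants with high probability, so a fine grid gives the supremum.
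\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
Write $\delta_T=T^{-\bar q}$. Let $q$ be the supremum of those $q'\le\bar q$ for which $\|w\|_B\prec T^{-q'}$ on every fixed ball. By Lemma \ref{lem:global}, $q>0$. By the definition of $\prec$, the supremum is attained. If $q<\bar q$, then (H) holds, and Proposition \ref{prop:expand} with Lemma \ref{lem:clt} gives $\|w\|_B\prec T^{-1/2}+T^{-q-\eta}$. This contradicts the choice of $q$, and proves (a).

If $\beta>d/8$, then $2(1+2\beta)/(d+4)>1/2$, so (H) holds with $q=1/2$. Proposition \ref{prop:expand} gives $\sqrt T\,w(x)=\sqrt T M(\psi_x)+O_\prec(T^{-\eta})$ uniformly on $B$. Lemma \ref{lem:clt} gives (b).
\end{proof}

\begin{remark}
Part (b) gives confidence intervals without an estimate of $\Gamma$. Compute $\hat V(x)$ on a fixed number of stretches of length $T$, separated by gaps of length $\log^2T$. By mixing, the estimates are asymptotically independent and normal. Student's interval is then asymptotically exact whenever $\E G(x)^2>0$.
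\end{remark}

\section{Lower Bounds and Efficiency}

We first show that the exponent in Theorem \ref{th:main}(a) is exact, and bound the error of the truncated method from below. Put
\[
\delta_T^{\rm tr}=\max\big\{N^{-2/(d+4)},\,T^{-2/(2+\max(d,2))}\big\}.
\]

\begin{theorem}\label{th:lower}
Under the hypotheses of Theorem \ref{th:main}, suppose that $V^*$ is not constant on $B$. For every $\epsilon>0$,
\[
\P\big(\|\hat V-V^*\|_B\le T^{-\epsilon}\delta_T\big)\to0,\qquad\P\big(\|\Vtr-V^*\|_B\le T^{-\epsilon}\delta_T^{\rm tr}\big)\to0 .
\]
\end{theorem}

At a common step size, the fixed point projection is thus polynomially more accurate for every $\beta$ when $d=3$, and for $\beta<d/4$ when $d\le2$.

\begin{proof}
Fix an interior point $x$ of $B$ with $v(x)>0$, and let $\epsilon$ be small. If $\beta>d/8$, the first claim follows from Theorem \ref{th:main}(b), since $\E G(x)^2>0$ by Lemma \ref{lem:facts}(b). So for $\hat V$ we assume $\beta\le d/8$.

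We treat the two estimators together. Let $w$ be the error of either one, let $\delta_0$ be $\delta_T$ or $\delta_T^{\rm tr}$ accordingly, and put $\delta=\delta_0T^{-\epsilon}$ and $\ell=\sqrt{\delta_0}\,T^{\epsilon/4}$. Let $Z(g)=T^{-1}\sum_{j<2N}z_j(g)\xi_j$, where
\[
\begin{array}{lll}
z_j(g)=\Delta g(X_j)\one\{j<N\},&\mu=\Delta^2,&\text{for }\hat V,\\[3pt]
z_j(g)=\Delta\sum_{k\le j,\,k<N}\gamma^{j-k}g(X_k),\quad&\mu=\Delta+\ell^{\min(d,2)},\quad&\text{for }\Vtr .
\end{array}
\]
Each estimator satisfies \eqref{eq:vi} for a functional $\rho^\circ$. For $\hat V$ we take $\rho^\circ(g)=\Delta\rho(g)=Z(g)-\Delta A(w,g)+O_\prec(\Delta\|g\|_D/T)$. For $\Vtr$ we take $\rho^\circ(g)=N^{-1}\sum_kg(X_k)(Y_k-\Vtr(X_k))$. By \eqref{eq:xi}, this is $Z(g)-\pi_N(wg)$ up to a negligible error. In both cases the definitions give
\[
S:=\big(\mu/(T\ell^d)\big)^{1/2}\ge\delta_0T^{-3\epsilon/8}.
\]

\emph{Step 1: moments.} Let $Q=\sum_j\Delta z_j(\zeta_\ell)^2v_j$ be the quadratic variation of $TZ(\zeta_\ell)$. We claim that
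\begin{equation}\label{eq:moments}
\E Q\ge cT\ell^d\mu,\qquad\E\sum_j\Delta z_j(\one_{B_{2\ell}})^2\le CT\ell^d\mu\log T .
\end{equation}
For $\hat V$ this follows from stationarity and $v(x)>0$. For $\Vtr$, expand the square and use Lemma \ref{lem:facts}(b):
\[
\E z_j(\one_{B_{2\ell}})^2\le C\ell^d\Big(\Delta+\int_0^\infty e^{-\alpha t}\min\{1,\ell^d(t\wedge1)^{-d/2}\}\,dt\Big)\le C\ell^d\mu\log T .
\]
For the lower bound take $3\le j\Delta\le T$, and keep only those terms of $z_j$ whose times lie in $[j\Delta-3,j\Delta-1]$. Given the past up to such a time, and a position in $B_\ell$ at that time, the conditional mean of $v_j$ is at least $c$. The lower bound on $p_t$ now gives
\[
\E z_j(\zeta_\ell)^2v_j\ge c\ell^d\Big(\Delta+\Delta\sum_{\ell^2\le i\Delta\le1}\ell^d(i\Delta)^{-d/2}\Big)\ge c\ell^d\mu .
\]

\emph{Step 2: normality.} Up to a negligible error, the $j$th term of $Q$ depends only on the path within time $\log^2T$ of $j\Delta$. By mixing, terms at time distance more than $3\log^2T$ have negligible covariance. For the other pairs, use the Cauchy--Schwarz inequality and $v_j\prec1$. If $\bar z$ is a deterministic bound on $z_j(\zeta_\ell)$, this gives $\operatorname{Var}Q\le T^{o(1)}\bar z^2\,\E Q$.

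We may take $\bar z=\Delta$ for $\hat V$ and $\bar z=C$ for $\Vtr$. In both cases \eqref{eq:moments} gives $\E Q/\bar z^2\ge cT^\epsilon$. So $Q/\E Q\to1$ in probability, and $TZ(\zeta_\ell)/\sqrt{\E Q}$ is asymptotically standard normal. Note that $\sqrt{\E Q}/T\ge c\ell^dS$.

\emph{Step 3: a small error forces small noise.} Suppose $\|w\|_B\le\delta$. Lemma \ref{lem:local}, with $a=0$ and $\psi=c\ell^2\zeta_\ell$, gives
\[
|Z(\zeta_\ell)|\prec\delta\ell^d+\ell^{-2}|Z(\chi w)|+\Delta/T .
\]
Apply Lemma \ref{lem:chain} with $L_j=z_j(\one_{B_{2\ell}})|\xi_j|/T$. By \eqref{eq:moments} and Markov's inequality, $\Sigma\prec\ell^dS$ outside an event of probability $o(1)$. Outside that event,
\[
\frac{|Z(\zeta_\ell)|}{\ell^dS}\prec\frac\delta S+\Big(\frac\delta{\ell^2}\Big)^{1/4}+(T\ell^d)^{-1/2}.
\]
The right side is at most a negative power of $T$. By Step 2, the probability that the left side is so small tends to zero.
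\end{proof}

We next compare $\hat V$ with arbitrary estimators. For a nonzero smooth vector field $\theta$ with compact support and $t\in\R$, let $\P_{T,t}$ be the law of the path on $[0,T]$ when $X(0)\sim\pi$ and the drift is $b+tT^{-1/2}\sigma\theta$. Let $V_{T,t}$ be the corresponding value function. Define
\[
\varsigma^2(x)=\sup_\theta\frac{\big(U(\theta\cdot\sigma^\top\nabla V^*)(x)\big)^2}{\pi(|\theta|^2)} .
\]

\begin{theorem}\label{th:eff}
Let Assumptions \ref{as:diff} and \ref{as:convex} hold, in any dimension. For fixed $\theta$ and bounded $t$, $V_{T,t}\in\C$ when $T$ is large. For any estimators $\check V_T$ based on the continuous path on $[0,T]$ and any $s>0$,
\begin{equation}\label{eq:lam}
\sup_\theta\lim_{m\to\infty}\liminf_{T\to\infty}\sup_{|t|\le m}\P_{T,t}\big(\sqrt T\,|\check V_T-V_{T,t}(x)|>s\big)\ge\P\big(\varsigma(x)|\mathcal N|>s\big),
\end{equation}
where $\mathcal N$ is standard normal.
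\begin{enumerate}[(a)]
\item If $d\le3$, then $\varsigma^2(x)=\E G(x)^2$. If also $\beta>d/8$, then $\hat V(x)$ attains equality in \eqref{eq:lam}.
\item If $d\ge4$ and $\nabla V^*(x)\ne0$, then $\varsigma(x)=\infty$, so the left side of \eqref{eq:lam} is one for every $s$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $f=\theta\cdot\sigma^\top\nabla V^*$, and let $U_{T,t}$ be the perturbed resolvent. It\^o's formula gives $V_{T,t}-V^*=tT^{-1/2}U_{T,t}f$. The Schauder estimate used for Lemma \ref{lem:facts}(d) bounds $U_{T,t}f$ and its Hessian on $D$ by a power of $\log T$. Hence $V_{T,t}\in\C$.

Girsanov's theorem on bounded time intervals gives $U_{T,t}f(x)\to Uf(x)$, uniformly for bounded $t$. On $[0,T]$ it gives
\[
\log\frac{d\P_{T,t}}{d\P}=\frac t{\sqrt T}\int_0^T\theta(X)\cdot dW-\frac{t^2}2\pi(|\theta|^2)+o_\P(1).
\]
The family is thus locally asymptotically normal, and the target has derivative $Uf(x)$. The H\'ajek--Le Cam theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5) bounds the local minimax risk from below by that of a centered normal variable with variance $(Uf(x))^2/\pi(|\theta|^2)$. This proves \eqref{eq:lam}.

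For $d\le3$ we have $Uf(x)=\pi(\theta\cdot\Gamma(x,\cdot)\sigma^\top\nabla V^*)$. Since the fields $\theta$ are dense in $L^2(\pi)$, $\varsigma^2(x)=\pi(\Gamma(x,\cdot)^2v)$. The covariation calculation in the proof of Lemma \ref{lem:clt} shows that $\sqrt TM(\psi_x)$ and $T^{-1/2}\int_0^T\theta(X)\cdot dW$ are jointly asymptotically normal, with covariance $Uf(x)$. By Proposition \ref{prop:expand} and Le Cam's third lemma, $\sqrt T(\hat V(x)-V_{T,t_T}(x))\Rightarrow G(x)$ under $\P_{T,t_T}$ for every convergent sequence $t_T$. This proves (a).

For (b), let $u$ be smooth and supported in a small ball about $x$ on which $v\ge c$. Take $\theta=v^{-1}\big((\alpha-\cL)u\big)\sigma^\top\nabla V^*$, which is a uniform limit of admissible fields. Then $Uf=u$ and $\pi(|\theta|^2)\le C\|u\|_{H^2}^2$. Evaluation at a point is an unbounded functional on $H^2$ when $d\ge4$.
\end{proof}

\section{Case Study: A Dual-Fuel Power Plant}

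Consider the price model of Mousavi and Glynn (2013), without its jumps and switching costs. The gas and oil spark spreads follow $dX=\vartheta(\bar x-X)\,dt+\sigma\,dW$ in $\R^2$, with $\vartheta>0$ and a constant invertible $\sigma$. The plant burns the more profitable fuel or stands idle, so
\[
r(x)=\max\{0,\ c_1(x^1-k_1),\ c_2(x^2-k_2)\},\qquad c_1,c_2>0 .
\]
Assumption \ref{as:diff} holds. The Hessian of $r$ is a positive semidefinite matrix measure, and its mass on a large ball $B'$ is positive definite. Since $X(t)$ depends on $X(0)$ only through the term $e^{-\vartheta t}X(0)$,
\[
\nabla^2V^*(x)=\int_0^\infty e^{-(\alpha+2\vartheta)t}\int p_t(x,z)\,\nabla^2r(dz)\,dt .
\]
For $t\ge1+\vartheta^{-1}\log(1+|x|)$ we have $p_t(x,\cdot)\ge c$ on $B'$. Hence $\nabla^2V^*(x)\succeq c(1+|x|)^{-2-\alpha/\vartheta}I$, and Assumption \ref{as:convex} holds with $\kappa=0$.

The convex fixed point projection is therefore asymptotically normal and efficient for this contract whenever $\beta>1/4$. At $\beta=1/4$ its error is $N^{-2/5+o(1)}$. The truncated method has error at least $N^{-1/3-o(1)}$ for every $\beta$. Table \ref{tab} gives the comparison in each dimension.

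\begin{table}[ht]
\centering
\begin{tabular}{cccc}
\hline
$d$ & Threshold $\beta$ & Fixed point, at the threshold & Truncated, lower bound for all $\beta$\\
\hline
1 & $1/8$ & $N^{-4/9}$ & $N^{-2/5}$\\
2 & $1/4$ & $N^{-2/5}$ & $N^{-1/3}$\\
3 & $3/8$ & $N^{-4/11}$ & $N^{-2/7}$\\
\hline
\end{tabular}
\caption{\small Uniform errors from Theorems \ref{th:main} and \ref{th:lower}, up to factors $N^{o(1)}$.}\label{tab}
\end{table}

These results are asymptotic, and the remainder exponent $\eta$ given by the proof is small. They do not cover jumps, a fixed step $\Delta$, or optimization over policies.

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt\parsep=1pt}
\item Bercu, B. and Touati, A. (2008). Exponential inequalities for self-normalized martingales with applications. \emph{Ann. Appl. Probab.} 18.
\item Bertsekas, D. P. (2011). Temporal difference methods for general projected equations. \emph{IEEE Trans. Automat. Control} 56.
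\item Bradtke, S. J. and Barto, A. G. (1996). Linear least-squares algorithms for temporal difference learning. \emph{Machine Learning} 22.
\item Bronshtein, E. M. (1976). $\epsilon$-entropy of convex sets and functions. \emph{Siberian Math. J.} 17.
\item Cheikhi, D. and Russo, D. (2023). On the statistical benefits of temporal difference learning. arXiv:2301.13289.
\item Dalalyan, A. and Rei\ss, M. (2007). Asymptotic statistical equivalence for ergodic diffusions: the multidimensional case. \emph{Probab. Theory Related Fields} 137.
\item Erd\H{o}s, L., Knowles, A. and Yau, H.-T. (2013). Averaging fluctuations in resolvents of random band matrices. \emph{Ann. Henri Poincar\'e} 14.
\item Giaquinta, M. (1983). \emph{Multiple Integrals in the Calculus of Variations and Nonlinear Elliptic Systems}. Princeton University Press.
\item Gilbarg, D. and Trudinger, N. S. (2001). \emph{Elliptic Partial Differential Equations of Second Order}. Springer.
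\item Groeneboom, P., Jongbloed, G. and Wellner, J. A. (2001). Estimation of a convex function: characterizations and asymptotic theory. \emph{Ann. Statist.} 29.
\item Han, Q. and Wellner, J. A. (2016). Multivariate convex regression: global risk bounds and adaptation. arXiv:1601.06844.
\item Krylov, N. V. (1996). \emph{Lectures on Elliptic and Parabolic Equations in H\"older Spaces}. AMS.
\item Kur, G., Gao, F., Guntuboyina, A. and Sen, B. (2020). Convex regression in multidimensions: suboptimality of least squares estimators. arXiv:2006.02044.
\item Lazaric, A., Ghavamzadeh, M. and Munos, R. (2010). Finite-sample analysis of LSTD. \emph{Proc. ICML}.
\item Lim, E. and Glynn, P. W. (2012). Consistency of multidimensional convex regression. \emph{Oper. Res.} 60.
\item Menozzi, S., Pesce, A. and Zhang, X. (2021). Density and gradient estimates for non degenerate Brownian SDEs with unbounded measurable drift. \emph{J. Differential Equations} 272.
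\item Mou, W. (2025). Statistical guarantees for continuous-time policy evaluation: blessing of ellipticity and new tradeoffs. arXiv:2502.04297.
\item Mou, W. (2026). Continuous-time reinforcement learning: ellipticity enables model-free value function approximation. arXiv:2602.06930.
\item Mou, W. and Zhu, Y. (2024). On Bellman equations for continuous-time policy evaluation I: discretization and approximation. arXiv:2407.05966.
\item Mousavi, M. and Glynn, P. W. (2013). Shape-constrained estimation of value functions. arXiv:1312.7035.
\item Nickl, R. (2007). Donsker-type theorems for nonparametric maximum likelihood estimators. \emph{Probab. Theory Related Fields} 138.
\item Nickl, R. and Ray, K. (2020). Nonparametric statistical inference for drift vector fields of multi-dimensional diffusions. \emph{Ann. Statist.} 48.
\item Seijo, E. and Sen, B. (2011). Nonparametric least squares estimation of a multivariate convex regression function. \emph{Ann. Statist.} 39.
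\item Tsitsiklis, J. N. and Van Roy, B. (1997). An analysis of temporal-difference learning with function approximation. \emph{IEEE Trans. Automat. Control} 42.
\item van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.
\item Veretennikov, A. Yu. (1987). Bounds for the mixing rate in the theory of stochastic equations. \emph{Theory Probab. Appl.} 32.
\item Yokoyama, R. (1980). Moment bounds for stationary mixing sequences. \emph{Z. Wahrsch. Verw. Gebiete} 52.
\end{list}}

\appendix
\section{Proof Details}

\begin{proof}[Proof of Lemma \ref{lem:facts}]
(a) For small $c$, $\exp(c|x|^2)$ is a Lyapunov function. So $\pi$ has Gaussian tails, and the process is exponentially absolutely regular (Veretennikov, 1987). The density is smooth and positive by elliptic regularity and Harnack's inequality. The two statements about paths follow from the exponential martingale inequality, with Gronwall's lemma and a union bound over unit time intervals for the first.

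(b) Menozzi et al.\ (2021) prove two-sided Gaussian bounds for $p_t(y,\cdot)$, and a Gaussian upper bound for $\sqrt t\,|\nabla_yp_t(y,\cdot)|$, on bounded time intervals. The bounds are centered at the flow of $b$ started from $y$. For $y$ in a fixed ball, this flow is within $Ct$ of $y$.

(c) On a ball of radius $(1+|y|)^{-1}$ about $y$, the stationary equation for $\pi$ rescales to one with uniformly bounded smooth coefficients. Harnack's inequality and interior Schauder estimates (Gilbarg and Trudinger, 2001, Chapters 6 and 8) give $|\nabla^j\pi(y)|\le C_j(1+|y|)^j\pi(y)$. The operator $\cL^*$ has the same second order part as $\cL$, and its drift is $b^*=-b+\pi^{-1}\operatorname{div}(\pi\sigma\sigma^\top)$. Thus $|\nabla^jb^*(y)|\le C_j(1+|y|)^{j+1}$.

The functions $P_tf$ and $P^*_tf$ are bounded by $\|f\|_\infty$ and solve the parabolic equations of $\cL$ and $\cL^*$. Apply the interior Schauder estimate (Krylov, 1996, Chapter 8) on the cylinder of radius $\min\{\sqrt t/2,(1+|y|)^{-1}\}$.

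(d) The bound $\sup_t\E_y|X(t)|^p\le C_p(1+|y|^p)$ gives polynomial growth of $V^*$. Apply the elliptic Schauder estimate to $(\alpha-\cL)V^*=r$ on the balls used in (c). The moment bounds then follow from the Burkholder--Davis--Gundy inequality.

(e) The operator $U$ has norm at most $1/\alpha$ on $L^{7/4}(\pi)$. The interior $L^p$ estimate (Gilbarg and Trudinger, 2001, Theorem 9.11) gives $\|Uf\|_{W^{2,7/4}(B)}\le C\|f\|_{L^{7/4}(\pi)}$. For $d\le3$, $W^{2,7/4}(B)$ embeds in $C^{1/4}(B)$. The claim follows by duality.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:chain}]
By Theorem 2.1 of Bercu and Touati (2008), square integrable martingale differences satisfy
\begin{equation}\label{eq:bt}
\P\Big(\Big|\sum_km_k\Big|\ge y,\ \sum_k\big(m_k^2+\E[m_k^2|\mathcal F_{k-1}]\big)\le z\Big)\le2e^{-y^2/(2z)} .
\end{equation}
Multiply the process $g\mapsto\sum_km_k(g,i)$ by the indicator of the stated event. By \eqref{eq:bt}, it then has sub-Gaussian increments for the metric $\Sigma\|g-g'\|_B$.

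After adding a fixed quadratic and rescaling, the members of $\cS(B)$ are uniformly bounded, uniformly Lipschitz convex functions on the unit ball. By Bronshtein (1976), the covering numbers satisfy
\begin{equation}\label{eq:entropy}
\log\mathrm{Cov}\big(\epsilon,\cS(B),\|\cdot\|_B\big)\le C(\ell^2/\epsilon)^{d/2}.
\end{equation}
Since $d\le3$, the entropy integral up to $\delta$ is at most $C\ell^{d/2}\delta^{1-d/4}$. By Dudley's chaining bound, for each $i$ the supremum exceeds $C\Sigma(\ell^{d/2}\delta^{1-d/4}+\delta y)$ with probability at most $Ce^{-y^2}$. Take $y^2=\log|I|+\log^2T$, and note that $\delta\le\ell^{d/2}\delta^{1-d/4}$.
\end{proof}

In each use of this lemma, $L_k$ is a predictable factor times a variable with bounded moments of every order. By Jensen's inequality, $\E[L_k^2|\mathcal F_{k-1}]$ then obeys the same $\prec$ bound as $L_k^2$.

\begin{proof}[Proof of Lemma \ref{lem:compare}]
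Let $H$ be a cube of side $s=T^{-0.3}$ in a fixed compact set. Divide time into blocks of length about $\log^2T$. By absolute regularity, the odd blocks can be coupled to independent copies with negligible probability of failure, and so can the even blocks. Bernstein's inequality then gives
\[
|\pi_N(\one_H)-\pi(H)|\prec\sqrt{\pi(H)/T}+1/T\prec T^{-0.05}\pi(H).
\]
This holds simultaneously for all cubes of a grid. On a cube inside $B_\ell$, the oscillation of $g$ is $O(T^{-0.03})$. The cubes that meet the boundary of $B_\ell$ have total volume $O(s\ell^{d-1})=O(\ell^dT^{-0.03})$. Sum over the cubes.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:clt}]
Let $\varphi_x=U^*f_x=\int\omega_\varrho(x-y)\Gamma(y,\cdot)\,dy$. The function $\psi_x$ is a Riemann sum for the time integral defining $U^*f_x$, so
\[
\|\psi_x-\varphi_x\|_\infty\le C\Delta\|(\alpha-\cL^*)f_x\|_\infty\le C\Delta\varrho^{-5}.
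\]
Take $\epsilon$ so small that $\varrho^{-8}(\sqrt\Delta+T^{-1/2})$ is at most a negative power of $T$. By \eqref{eq:bt} and a fine grid, $\sup_x\sqrt T|M(\psi_x-\varphi_x)|\prec\Delta\varrho^{-5}$. It therefore suffices to study $G_T(x)=\sqrt TM(\varphi_x)$.

Each $G_T(x)$ is a Brownian stochastic integral. The covariation of $G_T(x)$ and $G_T(y)$ is $N^{-1}\sum_k(\varphi_x\varphi_y)(X_k)v_k$. For bounded $g$ and every $p$,
\begin{equation}\label{eq:qv}
\Big\|\frac1N\sum_{k<N}g(X_k)v_k-\pi(gv)\Big\|_{L^p}\le C_p\|g\|_\infty\big(\sqrt\Delta+T^{-1/2}\big).
\end{equation}
The first term bounds the bias, since $\E|v_0-v(X_0)|\le C\sqrt\Delta$. For the second, group the sum into blocks of about unit time. The block averages mix exponentially, and each of their $L^{p'}$ norms is $O(\|g\|_\infty)$. By Yokoyama (1980), the centered sum of $O(T)$ such variables has $L^p$ norm $O(\sqrt T\|g\|_\infty)$.

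By Lemma \ref{lem:facts}(e) and H\"older's inequality,
\[
\pi(\varphi_x\varphi_yv)\to\E\,G(x)G(y),\qquad\pi\big((\varphi_x-\varphi_y)^2v\big)\le C|x-y|^{1/2}.
\]
Also $\|\varphi_x\|_\infty\le C\varrho^{-3}$ and $\|\varphi_x-\varphi_y\|_\infty\le C\varrho^{-4}|x-y|$. By \eqref{eq:qv}, the covariations converge in probability to $\E\,G(x)G(y)$. The martingale central limit theorem gives convergence of the finite-dimensional laws.

By \eqref{eq:qv} and the Burkholder--Davis--Gundy inequality, $\|G_T(x)\|_{L^p}\le C_p$ and $\|G_T(x)-G_T(y)\|_{L^p}\le C_p|x-y|^{1/4}$ for every $p$. Kolmogorov's criterion gives tightness in $C(B)$ and bounds every moment of $\|G_T\|_B$. Both claims follow.
\end{proof}

\end{document}
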